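\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{Sequential Screening Versus Uniform Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with no production cost faces a buyer who privately knows his market segment and learns his value only later. We ask how much she loses by posting one price instead of screening sequentially. If the value has a log-concave density within each segment, a uniform price earns at least $1/e$ of the optimal sequential profit, whatever the number, the order and the supports of the segments. The constant is exact under both interim and ex-post participation constraints. With monotone hazard rates within segments, a static auction earns at least $1/4$ of the profit of any dynamic mechanism, for any number of independent buyers, any downward-closed feasibility constraint and any number of rounds of private learning. Regularity alone is not enough. With $K$ regular segments and ex-post participation, the worst-case ratio is exactly $1/K$, as if the seller observed the segment.
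\end{abstract}

\noindent\textit{JEL Classification:} D42, D44, D82.

\section{Introduction}

\subsection{Motivation and Results}

Buyers often know what kind of customer they are before they know what a good is worth to them. A seller who cannot observe the segment of a buyer can then ask him to choose among advance purchases, refundable tickets or lotteries. The theory of such sequential screening, which begins with Courty and Li (2000), describes the optimal menu when the segments are suitably ordered. For general segments no such description is available. It is therefore natural to ask how much the best menu can gain over a single posted price.

Bergemann, Castro and Weintraub (2022), henceforth BCW, approach this question through third-degree price discrimination. If the profit functions of the segments are concave on a common bounded support, one price earns half of the profit of a seller who observes the segment. It therefore earns half of the profit of sequential screening with ex-post participation constraints. BCW also show that the comparison with an informed seller yields no constant when the supports differ, or when concavity is replaced by a monotone hazard rate. This leaves open whether sequential screening is really that valuable in these markets, or whether the informed seller is too generous a benchmark.

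We answer this question for a seller with zero marginal cost, which is also the setting of the screening result of BCW. Theorem \ref{thm:main} shows that if each segment has a log-concave density, a uniform price earns at least $1/e$ of the optimal sequential profit. The segments need not be ordered, their supports may differ or be unbounded, and the seller may use lotteries and upfront fees. The assumption places essentially no restriction on aggregate demand, since any distribution can be approximated by a mixture of log-concave ones. Within this class of markets, \emph{observing} $K$ segments can multiply profit by a factor arbitrarily close to $K$, while \emph{screening} them multiplies it by at most $e$.

Proposition \ref{prop:tight} shows that $1/e$ cannot be improved. With upfront fees this is immediate. It remains true under ex-post participation, where fees are ruled out and a single segment offers no gain at all, because rationing can take the place of a fee when there are many segments. Thus $1/e$ is also the exact worst case in the model of Kr\"ahmer and Strausz (2015) and Bergemann, Castro and Weintraub (2020) with log-concave densities.

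We then vary the assumptions. When the logarithm of the value has a log-concave density, the guarantee is the smallest probability, across segments, that the value exceeds its mean (Proposition \ref{prop:loglog}). For linear demands on arbitrary intervals this gives exactly one half. If the marginal cost lies inside the supports and fees are allowed, there is no constant guarantee (Proposition \ref{prop:cost}). For regular distributions there is none even at zero cost and with ex-post participation, where the worst ratio with $K$ segments is exactly $1/K$ (Proposition \ref{prop:regular}).

Finally, Theorem \ref{thm:dyn} goes beyond one buyer and two periods. It allows independent buyers who compete under a downward-closed constraint, many rounds of private learning, and disclosure controlled by the seller. If each segment has a monotone hazard rate, the optimal static auction, run once values are known, earns at least $1/4$ of the profit of any such mechanism. For $\rho$-strongly regular segments the guarantee is $\rho/(1+\sqrt\rho)^2$, which is asymptotically exact as $\rho\to0$. We do not determine the exact constant for monotone hazard rates. It lies between $1/4$ and $1/e$.

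Both theorems start from one deviation. A buyer can ignore what he is going to learn and act as if he had received any information he likes. The outcomes that he can reach in this way form a static menu, which is equivalent to a random price. We compare the dynamic mechanism with this price, and never need to find the optimal mechanism or its binding constraints.

\subsection{Related Literature}

Courty and Li (2000), Es\H{o} and Szentes (2007) and Pavan, Segal and Toikka (2014) characterize optimal dynamic mechanisms when local incentive constraints suffice. Battaglini and Lamba (2019) show how restrictive that requirement can be, and Li and Shi (2017) show that the seller may gain by disclosing different information to different types. Under ex-post participation, Kr\"ahmer and Strausz (2015) give conditions for a static contract to be optimal. Bergemann, Castro and Weintraub (2020) characterize when it is, and find that with two types the optimal sequential contract rations the low type. Our tightness construction repeats such rationing over many segments, on geometrically spaced scales of the kind used by BCW and by Hart and Nisan (2019).

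The closest result is the half approximation of BCW described above. Its assumptions and ours are not nested. Malueg and Snyder (2006) show that third-degree price discrimination can gain a factor equal to the number of segments, even with linear demand. With a single segment, our first theorem reduces to the known fact that a price extracts $1/e$ of the expected value under a monotone hazard rate; see Barlow and Marshall (1964), Anderson and Renault (2003) and Dhangwatnotai, Roughgarden and Yan (2015). With many segments, neither total surplus nor the profit of an informed seller is within a constant of the uniform-price profit, so any bound has to use the incentive constraints.

Among recent papers, Alaei et al.\ (2025) compute optimal deterministic refund menus for ordered types, and Yang (2026) gives a condition under which a nonrefundable price is optimal. Sanguanmoo (2027) studies the robust optimality of a single refund contract. He also uses the consequence of Jensen's inequality that a contract is worth least to a buyer who is certain of his value. We know of no earlier guarantee against optimal sequential screening that is independent of the number of segments and assumes only log-concavity or a monotone hazard rate.

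Our passage from one buyer to many uses resampling in quantile space, as in Alaei, Fu, Haghpanah and Hartline (2013). Feng, Hartline and Li (2020) develop a related reduction to posted prices for buyers with budgets or risk aversion.

\section{Model}

A seller has one good and no cost. The buyer belongs to segment $k\in\{1,\dots,K\}$ with probability $\alpha_k>0$. In the first period he privately learns $k$ and contracts with the seller. In the second period he privately learns his value $v$, drawn from a distribution $F_k$ on $\R_+$ with density $f_k$ and finite mean $\mu_k$. Both parties are risk neutral. Demand, profit and consumer surplus in segment $k$ at price $p$ are
\[
D_k(p)\triangleq1-F_k(p),\qquad \pi_k(p)\triangleq pD_k(p),\qquad S_k(p)\triangleq\E_k(v-p)_+ .
\]
All three tend to zero as $p\to\infty$, and we set them to zero at $p=\infty$. The profits of uniform pricing and of third-degree price discrimination are
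\[
\Pi^U\triangleq\max_p\sum_k\alpha_k\pi_k(p),\qquad \Pi^\star\triangleq\sum_k\alpha_k\max_p\pi_k(p).
\]

A \emph{sequential mechanism} specifies an allocation probability $x_k(v)\in[0,1]$ and a payment $t_k(v)\in\R$ for each first report $k$ and second report $v\ge0$. Write $u_k(v)=vx_k(v)-t_k(v)$. Incentive compatibility and interim participation require
\[
u_k(v)\ge vx_k(v')-t_k(v'),\qquad \E_ku_k(v)\ge\E_ku_j(v),\qquad \E_ku_k(v)\ge0
\]
for all $j,k,v,v'$. Let $R_k=\E_kt_k(v)$, and let $\Pi^{seq}$ be the supremum of $\sum_k\alpha_kR_k$ under these constraints. Let $\Pi^{xp}$ be the supremum when we also impose ex-post participation, that is, $u_k(v)\ge0$ for all $k$ and $v$. We study the \emph{profit ratios} $\Pi^U/\Pi^{seq}$ and $\Pi^U/\Pi^{xp}$.

We use the standard representation of a menu by a random price. If $u$ is convex on $\R_+$ with slopes in $[0,1]$, then
\begin{equation}\label{eq:rep}
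u(v)=u(0)+\int_0^1(v-Q(z))_+\,dz,\qquad Q(z)=\inf\{v:u'_+(v)>z\}\in[0,\infty].
\end{equation}
We call $Q$ the \emph{price schedule} of $u$. Each $u_k$ is such a function, and $x_k=u_k'$ almost everywhere. If $Q_k$ is its price schedule, then
\begin{equation}\label{eq:RU}
R_k=-u_k(0)+\int_0^1\pi_k(Q_k(z))\,dz,\qquad \E_ku_k(v)=u_k(0)+\int_0^1S_k(Q_k(z))\,dz .
\end{equation}
Ex-post participation gives $u_k(0)\ge0$, and the seller can always post the monopoly price of the segment that contributes most to $\Pi^\star$. Hence, as BCW observe,
\begin{equation}\label{eq:chain}
\Pi^U\le\Pi^{xp}\le\Pi^\star\le K\,\Pi^U .
\end{equation}

\section{Log-Concave Densities}\label{sec:lc}

Fix a sequential mechanism and consider the upper envelope
\[
\bar u(v)\triangleq\max\{0,u_1(v),\dots,u_K(v)\}.
\]
This is the payoff of a hypothetical buyer who knows his value from the start. Let $P$ be the price schedule of $\bar u$. Our candidate uniform price is $P(z)$, with $z$ drawn uniformly from $[0,1]$.

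\begin{theorem}[\textbf{Uniform price is a $1/e$ approximation}]\label{thm:main}
Suppose that every $f_k$ is log-concave. Then, for every incentive compatible sequential mechanism that satisfies interim participation,
\begin{equation}\label{eq:main}
\int_0^1\pi_k(P(z))\,dz\ \ge\ \frac1e\,R_k\qquad\text{for every }k.
\end{equation}
Consequently $\Pi^U\ge\Pi^{seq}/e\ge\Pi^{xp}/e$.
\end{theorem}

The guarantee holds in each segment separately, and the price is computed from the menu alone. The proof uses the first-period constraints only through the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
\E_ku_k(v)\ \ge\ \max\{0,\max_j\E_ku_j(v)\}\ \ge\ \bar u(\mu_k).
\end{equation}
In particular, it applies equally to a continuum of segments.

We first reduce \eqref{eq:main} to a property of one distribution. Fix a segment, drop its index, and choose units so that $\mu=1$. Put
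\[
q\triangleq D(1),\qquad \sigma\triangleq S(1)=\E(1-v)_+,\qquad m\triangleq\sigma/q .
\]
For a constant $C\ge1/q$, define
\[
\lambda\triangleq\frac{C-1}{m},\qquad h(p)\triangleq\pi(p)+\lambda S(p),\qquad \ell(p)\triangleq\lambda(1-p)+Cqp .
\]
The number $\lambda$ will be the multiplier on \eqref{eq:jensen}. Since $h(0)=\lambda$ and $h(1)=Cq$, the line $\ell$ is the chord of $h$ over $[0,1]$.

\begin{lemma}[\textbf{Comparison within a segment}]\label{lem:cert}
Suppose that $f$ is continuous at $1$ and that
\[
\text{(i) } h\le\ell\text{ on }[0,1],\qquad
\text{(ii) } h\text{ is convex on }[1,\infty),\qquad
\text{(iii) } S\le m\pi\text{ on }[1,\infty).
\]
Then $R\le C\int_0^1\pi(P(z))\,dz$.
\end{lemma}

\begin{proof}
Let $\psi=\ell$ on $[0,1]$ and $\psi=h$ on $[1,\infty]$. The function $h$ is differentiable at $1$, and (i) gives $\ell'\le h'(1)$. With (ii), this makes $\psi$ convex. Moreover,
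\begin{equation}\label{eq:sandwich}
h(p)\ \le\ \psi(p)\ \le\ C\pi(p)+\lambda(1-p)_+ .
\end{equation}
The first inequality is (i). The second follows from $q\le D(p)$ when $p\le1$, and from (iii) when $p\ge1$.

Since $\psi$ is convex and tends to zero, $\psi(p)=\int(v-p)_+\,\nu(dv)$ for a nonnegative measure $\nu$ on $(0,\infty)$. Its mass is $-\psi'_+(0)=\lambda-Cq\le\lambda-1$. Add an atom at zero so that the mass is exactly $\lambda-1$; this does not change $\psi$. By \eqref{eq:rep} and $u\le\bar u$,
\begin{equation}\label{eq:transfer}
(\lambda-1)u(0)+\int_0^1\psi(Q)\,dz=\int u\,d\nu\ \le\ \int\bar u\,d\nu=(\lambda-1)\bar u(0)+\int_0^1\psi(P)\,dz .
\end{equation}
Combining \eqref{eq:jensen}, \eqref{eq:RU}, \eqref{eq:sandwich} and \eqref{eq:transfer}, we obtain
\begin{align*}
R&\le R+\lambda\big(\E u(v)-\bar u(1)\big)
=(\lambda-1)u(0)+\int_0^1h(Q)\,dz-\lambda\bar u(1)\\
&\le-\bar u(0)+\int_0^1\big[\psi(P)-\lambda(1-P)_+\big]dz
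\ \le\ C\int_0^1\pi(P)\,dz ,
\end{align*}
where the last step also uses $\bar u(0)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the conditions of Lemma \ref{lem:cert} with $C=e$. Let $(a,b)$ be the interior of the support, and set $f=0$ outside it. This interval contains $1$, and $f$ is positive and locally Lipschitz on it. The right derivative $\kappa$ of $\log f$ is nonincreasing and right-continuous.

A log-concave density has a nondecreasing hazard rate $f/D$ (Bagnoli and Bergstrom, 2005). Thus $-\log D$ is convex, and Jensen's inequality gives $-\log q\le\E[-\log D(v)]=1$. So $e\ge1/q$, as required. Integrating $D(v)\le f(v)D(p)/f(p)$ over $v\ge p$ gives
\begin{equation}\label{eq:mrl}
S(p)\le D(p)^2/f(p),\qquad p\in(a,b).
\end{equation}
It follows that $S/D$ is nonincreasing on $[0,b)$. This proves (iii), and also $m\le S(0)=1$. By \eqref{eq:mrl} at $p=1$, the hazard rate is at most $1/m$ on $[0,1]$. Therefore
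\begin{equation}\label{eq:haz}
D(v)\le q\,e^{(1-v)/m},\qquad 0\le v\le1 .
\end{equation}

Put $y\triangleq\lambda-2$. As $\lambda m=e-1$ and $m\le1$, we have $y\ge e-3>-1/3$. On $(a,b)$, the derivative $h'=(1-\lambda)D-pf$ is locally Lipschitz and
\begin{equation}\label{eq:hpp}
h''(p)=\big(y-p\kappa(p)\big)f(p)\qquad\text{almost everywhere.}
\end{equation}
Call $p\in(a,b)$ \emph{steep} if $p\kappa(p)\ge y$. Because $\kappa$ is nonincreasing,
\begin{equation}\label{eq:steep}
p\text{ steep}\quad\Longrightarrow\quad v\mapsto f(v)e^{-yv/p}\text{ is nondecreasing on }[0,p].
\end{equation}

\medskip\noindent\emph{Step 1: condition (ii).}
We claim that no $p\ge1$ is steep. Suppose that one is, and put
\[
\gamma=\frac yp,\qquad \tau=\frac q{f(1)},\qquad B=\frac\sigma{f(1)}=m\tau,\qquad A=\int_0^1se^{-\gamma s}\,ds .
\]
Since $\sigma=\int_0^1sf(1-s)\,ds$, property \eqref{eq:steep} gives $B\le A$. By \eqref{eq:mrl}, $m\le\tau$, so $m^2\le A$.

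If $y<0$, then $\lambda<2$ and $\gamma>-1/3$, so $A\le e^{1/3}/2<0.7$. Then $\lambda m<2\sqrt{0.7}<e-1$, a contradiction.

Now let $y\ge0$. Then $f\ge f(1)$ on $[1,p]$, so $D(1+s)\le f(1)(\tau-s)$ for $0\le s\le p-1$. In particular $\delta\triangleq(p-1)/\tau$ lies in $[0,1]$. Using \eqref{eq:mrl} at $p$,
\[
B=\frac1{f(1)}\Big(\int_1^pD(v)\,dv+S(p)\Big)\le\tau^2\Big(\delta-\frac{\delta^2}2+(1-\delta)^2\Big)\le\tau^2\Big(1-\frac\delta2\Big).
\]
Hence $m^2=B^2/\tau^2\le A(1-\delta/2)$, which implies $m\le\sqrt A\,(1-\delta/4)$. Also $(p-1)m=\delta B\le\delta A$. Since $\lambda=2+\gamma p$,
\begin{equation}\label{eq:lm}
\lambda m=(2+\gamma)m+\gamma(p-1)m\le(2+\gamma)\sqrt A\,\Big(1-\frac\delta4\Big)+\delta\gamma A .
\end{equation}
To bound $A$, note that $e^\gamma A=\sum_{n\ge0}\gamma^n/(n+2)!$. Multiply this series by $2+\gamma+\gamma^2/2$. The coefficient of $\gamma^n/n!$ in the product is $1$ for $n=0$ and $5/6$ for $n=1$. For $n\ge2$ it is
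\[
\frac2{(n+1)(n+2)}+\frac1{n+1}+\frac12\le1 .
\]
Thus $A\le1/(2+\gamma+\gamma^2/2)$. This yields $(2+\gamma)^2A\le8/3$ and $\gamma A\le1/3$, because both inequalities reduce to $(\gamma-2)^2\ge0$. By \eqref{eq:lm},
\[
\lambda m\le\sqrt{8/3}\,(1-\delta/4)+\delta/3\le\sqrt{8/3}<e-1,
\]
again a contradiction. This proves the claim, and by \eqref{eq:hpp} the function $h$ is convex on $[1,b)$. If $b$ is finite, $h$ is continuous, nonnegative and zero from $b$ on. So $h$ is convex on $[1,\infty)$.

\medskip\noindent\emph{Step 2: an inequality at steep prices.}
Let $I(p)=\E(p-v)_+$ and $W(p)=\E[v\1_{v\le p}]$. We show that
\begin{equation}\label{eq:WI}
W(p)\ge\tfrac37\,\lambda I(p)\qquad\text{whenever $p$ is steep.}
\end{equation}
By \eqref{eq:steep}, $f(ps)=g(s)e^{ys}$ with $g$ nonnegative and nondecreasing on $[0,1]$. The function $\frac73s-\lambda(1-s)$ changes sign once, from negative to positive, at some $s_0\in(0,1)$. Therefore
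\[
\tfrac73W(p)-\lambda I(p)=p^2\int_0^1\Big[\tfrac73s-\lambda(1-s)\Big]g(s)e^{ys}\,ds\ \ge\ p^2g(s_0)\,J,
\]
where $J=\int_0^1[\frac73s-(y+2)(1-s)]e^{ys}\,ds$. Integrating the term $y(1-s)e^{ys}$ by parts,
\[
J=1+\int_0^1\Big(\frac{13}3s-3\Big)e^{ys}\,ds=\frac16-\frac y{18}+\frac{y^2}{24}+\sum_{n\ge3}\frac{4n-5}{3(n+2)!}\,y^n .
\]
The first three terms add up to at least $4/27$. The remaining coefficients lie in $[0,1]$. So the remaining sum is nonnegative if $y\ge0$, and is at least $-\sum_{n\ge3}3^{-n}=-1/18$ if $-1/3<y<0$. Hence $J>0$, which proves \eqref{eq:WI}.

\medskip\noindent\emph{Step 3: condition (i).}
Since $S(p)=1-p+I(p)$,
\[
h(p)-\ell(p)=pD(p)+\lambda I(p)-eqp .
\]
This is nonpositive on $[0,a]$ and zero at $1$. Suppose that it has a positive maximum over $[0,1]$, attained at $p\in(a,1)$. Its derivative vanishes there. The point $p$ must be steep, since otherwise \eqref{eq:hpp} and the right-continuity of $\kappa$ would make $h-\ell$ strictly increasing just to the right of $p$.

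Let $r=\log(D(p)/q)\in[0,1]$. By \eqref{eq:haz}, $1-p\ge mr$. We bound $T\triangleq\E[(1-v)\1_{v\le p}]$ from both sides. As the mean is $1$, and by \eqref{eq:haz},
\begin{align*}
T=\E[(v-1)\1_{v>p}]&=mq-\int_p^1\big(D(p)-D(v)\big)dv\\
&\le mq-\int_{1-mr}^1\big(D(p)-qe^{(1-v)/m}\big)dv=mD(p)(1-r).
\end{align*}
On the other hand, $p(1-v)=(p-v)+(1-p)v$. By \eqref{eq:WI}, $\lambda m=e-1$ and $\frac37(e-1)\ge e-2$,
\[
pT=I(p)+(1-p)W(p)\ge I(p)\big(1+(e-2)r\big).
\]
The two bounds give
\[
D(p)+\frac{\lambda I(p)}p\le D(p)\Big(1+\frac{(e-1)(1-r)}{1+(e-2)r}\Big)=eq\cdot\frac{(e-r)e^{r-1}}{1+(e-2)r}.
\]
The last fraction is at most $1$. Indeed, $G(r)=1+(e-2)r-(e-r)e^{r-1}$ satisfies $G(0)=G(1)=G'(1)=0$ and $G''(r)=(r-e+2)e^{r-1}$. So $G\ge0$ on $[e-2,1]$ by convexity, and then on $[0,e-2]$ by concavity. We conclude that $h(p)\le\ell(p)$, contrary to the choice of $p$. This proves (i).

\medskip
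Lemma \ref{lem:cert} now gives \eqref{eq:main}. Averaging over segments yields $\sum_k\alpha_kR_k\le e\int_0^1\sum_k\alpha_k\pi_k(P(z))\,dz\le e\,\Pi^U$.
\end{proof}

Under interim participation the constant is attained by one exponential segment. The seller collects the mean by selling in advance, and the best posted price earns $1/e$ of the mean. Under ex-post participation this contract is not available, and we need a construction with many segments.

Given a distribution $F$ and a number $N>1$, the \emph{scaled market} has $K$ segments with
\[
F_k(v)=F(v/N^k),\qquad \alpha_k=N^{-k}/Z,\qquad Z=\sum_{j=1}^KN^{-j}.
\]
We write $D,\pi,S,\mu$ for the quantities associated with $F$, and $\pi^\star=\max_p\pi(p)$.

\begin{lemma}[\textbf{Rationing replaces upfront fees}]\label{lem:scale}
Let $s>0$ satisfy $D(s)>0$, and put $\beta=S(s)/\mu\in(0,1)$. In the scaled market,
\begin{equation}\label{eq:scale}
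\limsup_{N\to\infty}\frac{\Pi^U}{\Pi^{xp}}\le\frac{\pi^\star}{\pi(s)\,(1+\beta+\dots+\beta^{K-1})},
\qquad\lim_{N\to\infty}\frac{\Pi^U}{\Pi^\star}=\frac1K .
\end{equation}
In particular, the infimum of $\Pi^U/\Pi^{xp}$ over $K$ and $N$ is at most $\pi^\star/\mu$.
\end{lemma}

\begin{proof}
Under contract $j$, with probability $\beta^{K-j}$ the buyer is offered the good at price $N^js$, and otherwise there is no trade. Ex-post participation holds. Contract $j$ gives segment $k$ the payoff $N^k\beta^{K-j}S(N^{j-k}s)$. For $j<k$ this is at most $N^k\beta^{K-k+1}\mu=N^k\beta^{K-k}S(s)$, which is the payoff from contract $k$. For $j>k$ it is at most $N^kS(Ns)$, which is below that payoff once $N$ is large. The menu is then incentive compatible, and
\[
Z\,\Pi^{xp}\ge\pi(s)(1+\beta+\dots+\beta^{K-1}).
\]
A uniform price $p$ earns $Z^{-1}\sum_k\pi(p/N^k)$. At most one of the numbers $p/N^k$ lies in $(N^{-1/2},N^{1/2})$, and $\pi$ tends to zero at both ends of $\R_+$. Hence $Z\,\Pi^U\to\pi^\star$. Since $Z\,\Pi^\star=K\pi^\star$, we obtain \eqref{eq:scale}. As $K\to\infty$, the first bound tends to
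\[
\frac{\pi^\star(1-\beta)}{\pi(s)}=\frac{\pi^\star}\mu\cdot\frac{\int_0^sD(v)\,dv}{sD(s)},
\]
and this tends to $\pi^\star/\mu$ as $s\to0$.
\end{proof}

In this menu, each segment pays a price that is small relative to its values, and so buys almost whenever it is allowed to. The payment acts as a fee for the extra probability of service over the contract below.

\begin{proposition}[\textbf{Tightness}]\label{prop:tight}
Over all markets with log-concave densities and any number of segments,
\[
\inf\frac{\Pi^U}{\Pi^{seq}}=\inf\frac{\Pi^U}{\Pi^{xp}}=\frac1e .
\]
\end{proposition}

\begin{proof}
Theorem \ref{thm:main} gives the lower bound. For the upper bound, apply Lemma \ref{lem:scale} to the exponential distribution, for which $\pi^\star/\mu=1/e$.
\end{proof}

\section{Profit Performance in General Environments}

\subsection{Linear Demand and Heavy Tails}

Lemma \ref{lem:cert} also applies when $\log v$ has a log-concave density. This class contains the uniform, gamma, Weibull, lognormal and Pareto distributions. Here the guarantee adapts to the market.

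\begin{proposition}[\textbf{Probability of exceeding the mean}]\label{prop:loglog}
Suppose that in every segment $\log v$ has a log-concave density. Then
\[
\Pi^U\ge\Big(\min_kD_k(\mu_k)\Big)\,\Pi^{seq}.
\]
In particular, if each $F_k$ is uniform on some interval of $\R_+$, then $\Pi^U\ge\Pi^{seq}/2$. For this family the constant $1/2$ cannot be improved, even against $\Pi^{xp}$.
\end{proposition}

\begin{proof}
Fix a segment, normalize $\mu=1$, and take $C=1/q$. We keep the notation of Section \ref{sec:lc}, with $y=\lambda-2$. The assumption says that $p\kappa(p)$ is nonincreasing on $(a,b)$. By \eqref{eq:hpp}, there is $p_0\in[a,b]$ such that $\Delta\triangleq h-\ell=\lambda I-pF$ is strictly concave on $(a,p_0)$ and convex on $(p_0,b)$.

We have $\Delta=0$ on $[0,a]$, and $\Delta(p)/(p-a)\le\lambda F(p)$, which tends to zero as $p\downarrow a$. Strict concavity then gives $\Delta<0$ on $(a,p_0]$. Since $\Delta(1)=0$, we get $p_0<1$. Convexity on $[p_0,1]$ gives (i), and (ii) follows as at the end of Step 1. Finally, $\log v$ has a nondecreasing hazard rate, so
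\[
\frac{S(p)}{\pi(p)}=\int_1^\infty\frac{D(ps)}{D(p)}\,ds
\]
is nonincreasing in $p$. It equals $m$ at $p=1$, which gives (iii). Lemma \ref{lem:cert} yields $D_k(\mu_k)R_k\le\int_0^1\pi_k(P)\,dz$ for every $k$, and the bound follows.

A uniform distribution has $D(\mu)=1/2$. For tightness, apply Lemma \ref{lem:scale} to the uniform distribution on $[0,1]$, for which $\pi^\star/\mu=1/2$.
\end{proof}

\subsection{Significance of Zero Cost}

Suppose that the seller has marginal cost $c$, and measure all profits net of this cost. If every value is at least $c$, Theorem \ref{thm:main} applies to $v-c$. Otherwise a fee can extract the surplus of segments that rarely buy, and no uniform price keeps up.

\begin{proposition}[\textbf{Failure with an interior cost}]\label{prop:cost}
Let $c=1$. For every $K$ there is a market with $K$ uniformly distributed segments in which $\Pi^U/\Pi^{seq}\le1/K$.
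\end{proposition}

\begin{proof}
Let $\alpha_k=1/K$ and $d_k=5^{-K-k}$. Let $F_k$ be uniform on the interval of length $5^{-2k}$ with upper endpoint $1+d_k$. Then $S_k(1)=5^{-2K}/2$ for all $k$. Charging this amount for the right to buy at cost earns $5^{-2K}/2$.

A price $1+s$ with $s>0$ earns $5^{-2K}(s/d_k)(1-s/d_k)_+$ in segment $k$. Among the ratios $s/d_k$ below $1$, the largest contributes at most $1/4$ to the sum $\sum_k(s/d_k)(1-s/d_k)_+$. The others contribute at most $1/5+1/25+\dots=1/4$. Hence $\Pi^U\le5^{-2K}/(2K)$.
\end{proof}

\section{Worst-Case Performance}

We return to zero cost. A distribution is \emph{regular} if its virtual value $\phi(v)=v-D(v)/f(v)$ is nondecreasing on its support. For regular segments, self-selection can give the seller the whole worst-case advantage of observing the segment.

\begin{proposition}[\textbf{Failure of regular distributions}]\label{prop:regular}
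Over markets with $K$ regular segments,
\[
\inf\frac{\Pi^U}{\Pi^{xp}}=\frac1K .
\]
The same holds if, in addition, the segments are ordered by first-order stochastic dominance and each profit function is concave on its own bounded support.
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:chain}. For the upper bound, take the scaled market with
\[
D(v)=\frac{1-v/H}{1+v},\qquad v\in[0,H].
\]
The virtual value $(v^2+2v-H)/(H+1)$ is increasing. The profit function $(1+1/H)\frac v{1+v}-\frac vH$ is concave on $[0,H]$ and is at most $1$. Scaling preserves regularity and concavity, and it orders the segments.

The mean $\mu=(1+1/H)\log(1+H)-1$ grows without bound in $H$. For fixed $s$ we have $1-s/\mu\le\beta<1$, so $\beta\to1$ and $\pi(s)\to s/(1+s)$ as $H\to\infty$. By \eqref{eq:scale}, the infimum is at most $(1+s)/(sK)$. Let $s\to\infty$.
\end{proof}

It follows that the common support assumption cannot be dropped from the screening corollary of BCW.

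\section{Connection to Dynamic Auctions}

The deviation behind \eqref{eq:jensen} is available in much richer environments. There are now $n$ buyers. The seller can serve, at no cost, any set of buyers in a family that is closed under taking subsets. Examples are the sale of one unit and the sale of several identical units.

Buyer $i$ has a state $\omega_i$ in a Polish space, and states are independent across buyers. The state determines his segment $k_i$, his value $v_i$ and every signal that he might observe. Conditional on $k_i=k$, the value has distribution $F_{ik}$ with finite mean $\mu_{ik}$. His payoff is $v_i$ if he is served, less his total payment. At the start he knows only $k_i$, and he may stay out and receive zero.

A \emph{dynamic mechanism} is a game with finitely many rounds, to which the seller commits, together with a Bayes--Nash equilibrium with integrable payments. In each round the buyers may receive signals and exchange messages with the seller. The seller may decide, in view of past messages, which signal each buyer observes. We require learning to be \emph{private} in the following sense. Each signal is a function of $\omega_i$ that buyer $i$ knows, and only he sees its realization. His available messages do not depend on $\omega_i$. Allocations and payments depend only on messages and on the independent randomization of the seller.\footnote{This excludes secret randomization over signal structures, which Kr\"ahmer (2020) shows can extract the full surplus.}

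Let $\Pi^{dyn}$ be the supremum of expected profit over dynamic mechanisms. Let $\Pi^M$ be the optimal profit of a one-shot Bayesian incentive compatible and individually rational mechanism for buyers who know their values. This is the problem of Myerson (1981). It depends only on the unconditional distributions of the $v_i$, and $\Pi^M=\Pi^U$ when there is one buyer and one good.

For $\rho\in(0,1]$, a distribution with a positive density on an interval is \emph{$\rho$-strongly regular} if $\phi(v)-\rho v$ is nondecreasing there (Cole and Roughgarden, 2014). The case $\rho=1$ is the monotone hazard rate condition, and regularity is the limit $\rho=0$.

\begin{theorem}[\textbf{Static auctions approximate dynamic mechanisms}]\label{thm:dyn}
In the environment above, suppose that every $F_{ik}$ is $\rho$-strongly regular. Then
\[
\Pi^M\ge\frac\rho{(1+\sqrt\rho)^2}\,\Pi^{dyn}.
\]
In particular, $\Pi^M\ge\Pi^{dyn}/4$ under monotone hazard rates. The factor cannot be raised above $\rho^{1/(1-\rho)}$, read as $1/e$ at $\rho=1$, even for one buyer, two periods and ex-post participation. The ratio of these two bounds tends to $1$ as $\rho\to0$.
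\end{theorem}

\begin{proof}
Fix a dynamic mechanism. In the first three steps we also fix a buyer and drop his index. Let $D$ be the survival function of his unconditional value distribution.

\medskip\noindent\emph{Step 1: a tail bound.}
Let $w$ be interior to the support of $F_k$. The virtual value satisfies $\E_k[\phi_k(v)\mid v>w]=w$ and $\E_k\phi_k(v)\ge0$. Since $\phi_k(v)-\rho v$ is nondecreasing,
\[
w-\rho\,\E_k[v\mid v>w]\ge\E_k[\phi_k(v)-\rho v]\ge-\rho\mu_k .
\]
Thus $S_k(w)\le(\mu_k+(1/\rho-1)w)D_k(w)$, and this inequality is immediate for all other $w\ge0$. As $\mu_kD_k(w)\le pD_k(w)+(\mu_k-p)_+$, averaging over segments gives
\begin{equation}\label{eq:tail}
\E(v-w)_+-\E(\mu_k-p)_+\le\big(p+(1/\rho-1)w\big)D(w)\qquad\text{for all }p,w\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: the envelope.}
Let $x(\omega)$ and $t(\omega)$ be the probability of service and the expected payment when the buyer follows his equilibrium strategy as if his state were $\omega$. Private learning makes this strategy available in every true state. By independence, $x(\omega)$ and $t(\omega)$ do not depend on the true state. The strategy therefore gives segment $k$ the payoff $\mu_kx(\omega)-t(\omega)$. Writing $x$ and $t$ for the values at the true state, equilibrium requires
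\begin{equation}\label{eq:dev}
\E[vx-t\mid k]\ge\bar u(\mu_k),\qquad\text{where }\ \bar u(v)\triangleq\max\Big\{0,\sup_\omega\big(vx(\omega)-t(\omega)\big)\Big\}.
\end{equation}
The function $\bar u$ is finite by \eqref{eq:dev}, and it is convex with slopes in $[0,1]$. Let $P$ be its price schedule. By \eqref{eq:rep},
\begin{equation}\label{eq:leg}
t(\omega)\ge\sup_{v\ge0}\big(vx(\omega)-\bar u(v)\big)=\int_0^{x(\omega)}P(z)\,dz-\bar u(0).
\end{equation}
Put $\lambda=1+\sqrt\rho$ and $\theta=1-1/\lambda$. By \eqref{eq:dev}, \eqref{eq:leg} and $\bar u(0)\ge0$,
\begin{align}
\E t&\le\lambda\E[vx]-(\lambda-1)\E t-\lambda\E\bar u(\mu_k)\notag\\
&\le\lambda\int_0^1\Big\{\E\big[(v-\theta P(z))\1_{x>z}\big]-\E(\mu_k-P(z))_+\Big\}dz .\label{eq:layers}
\end{align}

\medskip\noindent\emph{Step 3: a price for each $z$.}
Define, with $\inf\emptyset=\infty$,
\[
q(z)=\Pr[x>z],\qquad r(z)=\inf\{v\ge0:D(v)\le q(z)\},\qquad w(z)=\max\{\theta P(z),r(z)\}.
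\]
If $q(z)=0$, the integrand in \eqref{eq:layers} is nonpositive. If $q(z)>0$, then $P(z)$ is finite by \eqref{eq:leg}, and $D(r(z))=q(z)$. Suppress the argument $z$. Either $w=\theta P$ or $D(w)=q$, so
\[
\E\big[(v-\theta P)\1_{x>z}\big]\le\E(v-w)_++(w-\theta P)q=\E(v-w)_++(w-\theta P)D(w).
\]
By \eqref{eq:tail}, the integrand is at most $((1-\theta)P+w/\rho)D(w)$. Now $\lambda(1-\theta)=1$, $P\le w/\theta$ and $1/\theta+\lambda/\rho=(1+\sqrt\rho)^2/\rho$. Hence
\begin{equation}\label{eq:onebuyer}
\E t\le\frac{(1+\sqrt\rho)^2}\rho\int_0^1w(z)D(w(z))\,dz .
\end{equation}

\medskip\noindent\emph{Step 4: a static auction.}
For buyer $i$, let
\[
\bar y_i(v)=\int_0^1\1_{r_i(z)\le v}\,dz=\int_0^1\1_{D_i(v)\le q_i(z)}\,dz,\qquad
y_i(v)=\int_0^1\1_{w_i(z)\le v}\,dz\le\bar y_i(v),
\]
where $D_i$ is his unconditional survival function. The variable $D_i(v_i)$ is uniform on $[0,1]$, and $q_i$ is nonincreasing and right-continuous. Therefore $\Pr[\bar y_i(v_i)>z]=q_i(z)$, so $\bar y_i(v_i)$ has the same law as $x_i(\omega_i)$.

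Given reported values, draw states $\omega_i'$ independently from the law of $\omega_i$ conditional on $x_i(\omega_i)=\bar y_i(v_i)$. We restrict reports to the full-measure set on which this conditional law is defined. Under truthful reporting, the $\omega_i'$ have the same joint law as the true states. Simulate the dynamic mechanism on these states to obtain a feasible set. If the other buyers are truthful, a buyer who reports $v_i$ belongs to this set with probability $\bar y_i(v_i)$. Retain him with probability $y_i(v_i)/\bar y_i(v_i)$, which preserves feasibility. Charge him $\int_0^1w_i(z)\1_{w_i(z)\le v_i}\,dz$.

In expectation, buyer $i$ faces the same allocation and payment as under the random posted price $w_i(z)$. The mechanism is thus Bayesian incentive compatible and individually rational, and it earns $\sum_i\int_0^1w_i(z)D_i(w_i(z))\,dz$. Summing \eqref{eq:onebuyer} over buyers proves the guarantee.

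\medskip
For the upper bound, take $D(v)=(1+(1-\rho)v)^{-1/(1-\rho)}$, or $D(v)=e^{-v}$ if $\rho=1$. The virtual value is $\rho v-1$, so the mean and the monopoly price both equal $1/\rho$. Hence $\pi^\star/\mu=\rho^{1/(1-\rho)}$. Scaling preserves $\rho$-strong regularity, and Lemma \ref{lem:scale} applies. Finally, the ratio of the two bounds is $\rho^{\rho/(1-\rho)}(1+\sqrt\rho)^2$, which tends to $1$ as $\rho\to0$.
\end{proof}

\section{Conclusion}

For a seller without production costs, the value of hidden segments depends on the shape of demand within them. With log-concave densities, sequential screening gains at most a factor $e$ over a uniform price, although observing the segments can be worth a factor equal to their number. The factor $e$ is the exact worst case whether or not the buyer may withdraw. With regular distributions, screening can be worth as much as observation. Between these cases, the largest gain from dynamic contracting with $\rho$-strongly regular segments grows like $1/\rho$.

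We leave three questions open. The first is whether $1/e$ remains valid for one buyer and two periods under a monotone hazard rate alone. The second is the exact constant with competing buyers or controlled disclosure. The third is what can be guaranteed under ex-post participation when the marginal cost lies inside the supports, since the example in Proposition \ref{prop:cost} relies on a fee.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alaei, S., S. Chawla, Z. Huang, A. Makhdoumi, and A. Malekian (2025): ``Deterministic Refund Mechanisms,'' arXiv:2507.04148.

Alaei, S., H. Fu, N. Haghpanah, and J. Hartline (2013): ``The Simple Economics of Approximately Optimal Auctions,'' \emph{Proceedings of FOCS}.

Anderson, S., and R. Renault (2003): ``Efficiency and Surplus Bounds in Cournot Competition,'' \emph{Journal of Economic Theory}, 113.

Bagnoli, M., and T. Bergstrom (2005): ``Log-Concave Probability and Its Applications,'' \emph{Economic Theory}, 26.

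Barlow, R., and A. Marshall (1964): ``Bounds for Distributions with Monotone Hazard Rate, I,'' \emph{Annals of Mathematical Statistics}, 35.

Battaglini, M., and R. Lamba (2019): ``Optimal Dynamic Contracting: The First-Order Approach and Beyond,'' \emph{Theoretical Economics}, 14.

Bergemann, D., F. Castro, and G. Weintraub (2020): ``The Scope of Sequential Screening with Ex Post Participation Constraints,'' \emph{Journal of Economic Theory}, 188.

Bergemann, D., F. Castro, and G. Weintraub (2022): ``Third-Degree Price Discrimination Versus Uniform Pricing,'' \emph{Games and Economic Behavior}, 131. First circulated in 2019.

Cole, R., and T. Roughgarden (2014): ``The Sample Complexity of Revenue Maximization,'' \emph{Proceedings of STOC}.

Courty, P., and H. Li (2000): ``Sequential Screening,'' \emph{Review of Economic Studies}, 67.

Dhangwatnotai, P., T. Roughgarden, and Q. Yan (2015): ``Revenue Maximization with a Single Sample,'' \emph{Games and Economic Behavior}, 91.

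Es\H{o}, P., and B. Szentes (2007): ``Optimal Information Disclosure in Auctions and the Handicap Auction,'' \emph{Review of Economic Studies}, 74.

Feng, Y., J. Hartline, and Y. Li (2020): ``Selling to Non-linear Agents: A Demand-Based Auction,'' arXiv:2003.00545, revised version.

Hart, S., and N. Nisan (2019): ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory}, 183.

Kr\"ahmer, D. (2020): ``Information Disclosure and Full Surplus Extraction in Mechanism Design,'' \emph{Journal of Economic Theory}, 187.

Kr\"ahmer, D., and R. Strausz (2015): ``Optimal Sales Contracts with Withdrawal Rights,'' \emph{Review of Economic Studies}, 82.

Li, H., and X. Shi (2017): ``Discriminatory Information Disclosure,'' \emph{American Economic Review}, 107.

Malueg, D., and C. Snyder (2006): ``Bounding the Relative Profitability of Price Discrimination,'' \emph{International Journal of Industrial Organization}, 24.

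Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6.

Pavan, A., I. Segal, and J. Toikka (2014): ``Dynamic Mechanism Design: A Myersonian Approach,'' \emph{Econometrica}, 82.

Sanguanmoo, S. (2027): ``Robustness and Simple Contracts in Sequential Screening,'' arXiv:2612.50867.

Yang, F. (2026): ``Screening Frontiers,'' arXiv:2602.20087.

\endgroup
\end{document}
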